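\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{Strongly Explicit and Linear-Time Constructions\\ of Inclusively Disjunct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inclusively disjunct matrices are pooling designs for identifying up to $d$ defective complexes of size at most $r$ among $n$ items in the presence of up to $h$ inhibitors.
For fixed $r$ and $D=\max\{d,h\}$, a random construction needs only $t=O(D^{r+1}\log n)$ rows, but its known derandomization takes time $O(tn^{D+r+1})$, and a linear-time construction was left open for $r\ge2$.
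We give two deterministic constructions.
For every fixed $r$, the first has $D^{r+1+o(1)}\log n$ rows, where $o(1)\to0$ as $D\to\infty$.
It computes any entry in time polynomial in $\log n$, and the whole matrix in time $O(tn)$ when $D$ is also fixed.
It comes from explicit almost $k$-wise independent hash functions with $m$ output bits, constant pointwise relative error, and seed length $(1+o(1))km+\log\log n$ whenever $\log k=o(m)$.
The leading term is optimal and is half of what small-bias spaces give.
The second construction uses, as a black box, a recently announced subexponential algorithm for contracting tensor networks.
For fixed $d$, $h$, and $r$, it attains the rate of the random construction in time $O(tn)$.
It extends to any fixed, efficiently decidable constraint on the joint types of boundedly many columns.
\end{abstract}

\section{Introduction}
In nonadaptive group testing, $n$ items are placed into $t$ pools chosen in advance, and a few defectives are inferred from the test outcomes~\cite{DH06}.
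Two complications arise in biological screening.
A positive outcome may be caused by a \emph{complex}, that is, a set of items present together, and it may be suppressed by other complexes, called \emph{inhibitors}.
The general inhibitor complex model allows both and assumes nothing about when inhibitors act.

For this model, Chang, Chen, and Fu~\cite{CCF10} added a condition called \emph{inclusiveness} to disjunct matrices, under which each complex can be classified in time $O(t)$.
Suppose that there are at most $d$ defectives and $h$ inhibitors, each of size at most $r$, and let $D\coloneqq\max\{d,h\}$.
Mizunuma and Fujiwara~\cite{MF26} proved that $O(D^{r+1}\log n)$ rows suffice for fixed $r$, which is optimal up to a factor of $O(\log D)$.
Their deterministic construction takes time $O(tn^{D+r+1})$.
They noted that the linear-time methods of Porat and Rothschild~\cite{PR11} and Bshouty~\cite{Bsh15} extend to the inclusive variant when $r=1$, and they left the case $r\ge2$ open.

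The difficulty they identified is that all $r$-wise intersections of columns must be controlled at once.
Disjunctness asks that certain patterns appear often enough, while inclusiveness also asks that other patterns never appear too often.
Fast constructions usually hash the items into a small set and ignore the hash functions that cause collisions.
This is harmless for lower bounds on the number of occurrences, but a collision can make a pattern far too frequent.

The same difficulty appears in a basic problem of derandomization.
Consider a family of functions from $n$ points to $q$ values such that any $k$ points take any $k$ prescribed values with probability $(1\pm\varepsilon)q^{-k}$.
This is the approximate form of strongly universal hashing~\cite{WC81}.
For fixed $k$ and $\varepsilon$ and for $n\ge q$, a random family of size $O(q^k\log n)$ has this property.
The explicit families obtained from small-bias spaces~\cite{NN93,AGHP92,TS17} have size $q^{2k+o(1)}\log n$ at best, and the polynomial-time construction in~\cite{Bsh16} has the same quadratic loss.
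For binary values and growing $k$, near-optimal size is known when only a lower bound on the probabilities is required~\cite{NSS95,HL25}.

In this work, we remove the quadratic loss for large alphabets.
We construct two-sided families of size $q^{k(1+o(1))}\log n$ whenever $q$ is a power of two, $k=q^{o(1)}$, and $\varepsilon$ is fixed.
For each fixed $r$, this gives inclusively disjunct matrices with $D^{r+1+o(1)}\log n$ rows that are \emph{strongly explicit}, meaning that any entry can be computed in time polynomial in $\log n$.
For fixed $D$, they can be written down in linear time.

We then remove the remaining factor $D^{o(1)}$ for fixed $d$, $h$, and $r$, keeping linear time but giving up strong explicitness.
More generally, we derandomize the alteration method in linear time, with no asymptotic loss in rate, for constraints on the joint types of boundedly many columns.
This second result depends on a recent tensor contraction theorem of OpenAI, which Yuan and Zhu~\cite{YZ26} used to construct linear codes beyond the Gilbert--Varshamov bound.
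The first result does not depend on it.

Section~\ref{sec:prelim} gives definitions and known results.
Section~\ref{sec:explicit} presents the strongly explicit construction, and Section~\ref{sec:linear} the construction without loss in rate.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Inclusively disjunct matrices}
\label{sec:prelim}
We write $[n]\coloneqq\{1,\dots,n\}$, take logarithms to base $2$, and measure time on a random access machine.
Fields of characteristic two can be constructed deterministically in time polynomial in their degree~\cite{Sho90}.

Let $T$ be a $t\times n$ binary matrix, and let $A,B\subseteq[n]$ be disjoint.
Among the rows that have a $1$ in every column of $B$, let $Z_T(A,B)$ count those that have no $1$ in the columns of $A$, and let $Y_T(A,B)$ count the others.
Following~\cite{MF26}, we call $T$ \emph{$(d,h,r;x]$-inclusively disjunct} if there are integers $z>0$ and $y\ge0$ with $z-y\ge x$ such that, whenever $|B|=r$,
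\begin{align*}
 Z_T(A,B)&\ge z \quad\text{if } |A|=d,\\
 Y_T(A,B)&\le y \quad\text{if } |A|=h.
\end{align*}
Such a matrix identifies the defective complexes despite $\lfloor\frac{x-1}{2}\rfloor$ further erroneous outcomes~\cite{CCF10}.
Its \emph{rate} is $\frac{\log n}{t}$.

Fix $r$.
By \cite[Th.~III.1]{MF26}, there are positive constants $c_0$ and $c$ such that, for fixed $d$ and $h$ and as $t\to\infty$, one can achieve
\begin{equation}
 \label{eq:MF}
 \frac{\log n}{t}\ge\frac{c+o(1)}{D^{r+1}}
 \quad\text{for all } x\le\frac{c_0}{D^r}\,t.
\end{equation}
For $D\ge2$, the asymptotic rate cannot exceed $O(D^{-(r+1)}\log D)$~\cite{SW04,MF26}.

For ordinary disjunct matrices, that is, for $h=0$ and $x=1$, linear-time constructions with $O(d^{r+1}\log n)$ rows are given in~\cite{PR11,Bsh15}.
They are not strongly explicit.
The strongly explicit constructions listed in \cite[Sec.~2.3]{Bsh15} have order $d^{r+2}\log n/\log d$ rows or more, and finding almost optimal ones is posed there as an open problem.

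We will obtain our matrices from the following arrays.
For $n\ge k$, a $t\times n$ array over an alphabet of size $q$ is \emph{$(k,\varepsilon)$-uniform} if, in any $k$ distinct columns, each of the $q^k$ patterns occurs in at least $(1-\varepsilon)t/q^k$ and at most $(1+\varepsilon)t/q^k$ rows.
Its rows form a hash family with seed length $\log t$.
Summing over patterns shows that the property is preserved when $k$ is decreased, and when entries that are binary strings are truncated.

\section{Strongly explicit construction}
\label{sec:explicit}
In this section, we prove the following theorem.

\begin{thm}
 \label{thm:uniform}
 There is an absolute constant $C$ with the following property.
 Let $n\ge k\ge2$, $m\ge1$, and $1/\varepsilon\ge2$ be integers, and set
 $\gamma\coloneqq\lceil\log(km)+k^{-1}\log(1/\varepsilon)\rceil$.
 Then there is a $(k,\varepsilon)$-uniform $t\times n$ array over $\{0,1\}^m$ with
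 \begin{equation*}
  \log t\le km+\log\log n+Ck\bigl(m^{2/3}\gamma^{1/3}+\gamma\bigr).
 \end{equation*}
 Any entry can be computed deterministically in time polynomial in $k$, $m$, $\log n$, and $\log(1/\varepsilon)$.
 For fixed $k$, $m$, and $\varepsilon$, the whole array can be computed in time $O(tn)$.
\end{thm}

Since every pattern must occur, $\log t\ge km$ is necessary.
The last term in the theorem is $o(km)$ if $\log k=o(m)$ and $\log(1/\varepsilon)=o(km)$.
We first derive the consequence for group testing.

\begin{cor}
 \label{cor:explicit}
 Let $d,r\ge1$, $h\ge0$, and $n\ge D+r$.
 There is a $t\times n$ $(d,h,r;x]$-inclusively disjunct matrix with $x\ge\frac{t}{3(16D)^r}$, each entry of which can be computed in time polynomial in $r$ and $\log n$.
 If $D\to\infty$ and $r=D^{o(1)}$, then, uniformly in $n$,
 \begin{equation*}
  t\le D^{(r+1)(1+o(1))}\log n.
 \end{equation*}
 For fixed $d$, $h$, and $r$, we have $t=O(\log n)$, and the matrix can be computed in time $O(tn)$.
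\end{cor}

\begin{IEEEproof}
 Let $q=2^m$ be the least power of two with $q\ge4(d+h)$, so that $q\le16D$.
 Apply Theorem~\ref{thm:uniform} with $k=r+1$ and $\varepsilon=\frac14$.
 Replace the all-zero symbol by $1$ and every other symbol by $0$ to obtain $T$.
 Any $r$ columns of $T$ have a common $1$ in at least $\frac34t/q^r$ rows, and any $r+1$ columns in at most $\frac54t/q^{r+1}$ rows.
 Hence, for $|B|=r$,
 \begin{equation*}
  Y_T(A,B)\le\frac{5|A|}{4q}\cdot\frac{t}{q^r},\quad
  Z_T(A,B)\ge\Bigl(\frac34-\frac{5|A|}{4q}\Bigr)\frac{t}{q^r}.
 \end{equation*}
 We can therefore take $z-y\ge(\frac34-\frac5{16})t/q^r>t/(3q^r)$.
 The remaining claims follow from Theorem~\ref{thm:uniform}, since $\gamma=O(\log(km))$.
\end{IEEEproof}

For fixed $r$, the exponent $r+1$ is optimal, and the error tolerance has the same order as in~\eqref{eq:MF}.

The proof of Theorem~\ref{thm:uniform} has three steps.
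We find a polynomial map under which no pattern is much too frequent.
We turn this upper bound into a two-sided estimate for an array with few columns.
Finally, we increase the number of columns to $n$ while paying the factor $\log n$ only once.

The first step borrows the use of distinct exponents from the subspace evasive sets of Dvir and Lovett~\cite{DL12}.
Let $\F$ be a finite field, let $k\le N\le|\F|$, and fix distinct $\xi_1,\dots,\xi_N\in\F$.
Regard $u\in\F^k$ as a polynomial of degree less than $k$, and define
\begin{equation*}
 \phi(u)\coloneqq\bigl(u(\xi_1),\,u(\xi_2)^2,\,\dots,\,u(\xi_N)^N\bigr)\in\F^N.
\end{equation*}

\begin{lem}
 \label{lem:roots}
 For any $k\times N$ matrix $V$ of rank $k$ over $\F$ and any $\sigma\in\F^k$, the equation $V\phi(u)=\sigma$ has at most $N^k$ solutions.
\end{lem}

\begin{IEEEproof}
 After row operations, the last nonzero entries of the rows of $V$ equal $1$ and lie in distinct positions $i_1,\dots,i_k$.
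 The substitution $y_j=u(\xi_{i_j})$ for $j\in[k]$ is an invertible linear change of variables.
 The $j$th equation becomes $y_j^{i_j}=P_j(y_1,\dots,y_k)$, where $P_j$ has total degree less than $i_j$.
 Replacing $y_j^{i_j}$ by $P_j$ lowers the total degree of a monomial.
 Thus, on the solution set, every polynomial agrees with one whose degree in each $y_j$ is less than $i_j$.
 Every $\F$-valued function on this set is a polynomial function, so the set has at most $\prod_j i_j\le N^k$ elements.
\end{IEEEproof}

For the second step, call a multiset in $\F_2^M$ \emph{$\delta$-biased} if the average over it of every nontrivial additive character has absolute value at most $\delta$.

\begin{lem}[\cite{AGHP92}]
 \label{lem:bias}
 For $M\ge1$ and $\delta\in(0,1)$, there is a $\delta$-biased multiset in $\F_2^M$ of size at most $(2M/\delta)^2$.
 Each element can be computed from its index in time polynomial in $M$ and $\log(1/\delta)$.
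\end{lem}

We shift several copies of $\phi$ along a walk with small-bias steps.
The analysis is the standard one for expander walks, as in~\cite{AFWZ95}.
Because of Lemma~\ref{lem:roots}, the bias required of the steps does not depend on $|\F|$.

\begin{lem}
 \label{lem:inner}
 Let $k\ge2$, $1/\eta\ge2$, and $a,e,J\ge1$ be integers with $2^e\ge k$ and $N\coloneqq ke\le2^a$.
 There is a $(k,\eta)$-uniform $w\times2^e$ array over $\{0,1\}^{aJ}$ with
 \begin{equation*}
  \log w\le kaJ+2ka+O\bigl(J\log(N^kaJ/\eta)\bigr),
 \end{equation*}
 where the implied constant is absolute.
 Any entry can be computed in time polynomial in $k$, $a$, $e$, $J$, and $\log(1/\eta)$.
\end{lem}

\begin{IEEEproof}
 Let $\F\coloneqq\F_{2^a}$ and $\Lambda\coloneqq N^k$.
 Index the columns by $\omega\in\F_{2^e}$, and let $v_\omega\in\F_2^N$ be the binary expansion of $(1,\omega,\dots,\omega^{k-1})$.
 By the Vandermonde determinant, any $k$ of these vectors are linearly independent over $\F_2$.
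 Rank is unchanged by field extension, so they are also independent over $\F$.

 Identify the additive group of $\F^N$ with $\F_2^{aN}$.
 Take multisets $S_0$ and $S$ in it from Lemma~\ref{lem:bias}, with biases
 \begin{equation*}
  \delta_0\coloneqq\frac{\eta}{3\cdot2^{ak}}
  \quad\text{and}\quad
  \delta\coloneqq\frac{\eta}{9J\Lambda^2},
 \end{equation*}
 respectively.
 Index the rows by
 \begin{equation*}
  (s_1,\dots,s_J,u_1,\dots,u_J)\in S_0\times S^{J-1}\times(\F^k)^J.
 \end{equation*}
 The entry in column $\omega$ is the element of $\F^J$ whose $j$th component is
 \begin{equation*}
  v_\omega\cdot\bigl(\phi(u_j)+s_1+\dots+s_j\bigr).
 \end{equation*}
 The bounds on $w$ and on the running time follow from Lemma~\ref{lem:bias}.

 Fix $k$ distinct columns, and let $V$ be the matrix of rank $k$ whose rows are their vectors $v_\omega$.
 A pattern in these columns is a tuple $(\sigma_1,\dots,\sigma_J)$ with $\sigma_j\in\F^k$.
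 For $\alpha\in\F^k$, let
 \begin{equation*}
  f_j(\alpha)\coloneqq|\{u\in\F^k: V\phi(u)+\alpha=\sigma_j\}|.
 \end{equation*}
 The mean of $f_j$ over $\F^k$ is $1$, and $0\le f_j\le\Lambda$ by Lemma~\ref{lem:roots}.
 The number of rows showing the pattern is
 \begin{equation}
  \label{eq:count}
  \frac{w}{2^{kaJ}}\;\E\Biggl[\prod_{j=1}^Jf_j(\alpha_j)\Biggr],
 \end{equation}
 where $\alpha_j\coloneqq V(s_1+\dots+s_j)$ and $(s_1,\dots,s_J)$ is uniform on $S_0\times S^{J-1}$.

 Since $V$ is surjective, the images of $S_0$ and $S$ are again $\delta_0$-biased and $\delta$-biased.
 By Fourier inversion, $\alpha_1$ takes each value with probability $(1\pm\eta/3)2^{-ak}$.
 The product in~\eqref{eq:count} is nonnegative, so its expectation is $1\pm\eta/3$ times the value it would have if $\alpha_1$ were uniform.

 That value is $\E g_J$, where
 \begin{equation*}
  g_1\coloneqq f_1,\qquad g_{j+1}\coloneqq f_{j+1}\cdot\mathcal Ag_j,
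 \end{equation*}
 and $(\mathcal Ag)(\alpha)\coloneqq\E_{s\in S}\,g(\alpha+Vs)$.
 Here and below, means and $L^2$ norms are taken with respect to the uniform distribution on $\F^k$.
 The characters diagonalize $\mathcal A$, and hence $\|\mathcal Ag-\E g\|\le\delta\|g\|$.

 We claim that $\|g_j\|\le3\Lambda$ and $|\E g_j-1|\le(j-1)\eta/(3J)$ for all $j\in[J]$.
 This holds for $j=1$.
 If it holds for $j$, then $\mathcal Ag_j=\E g_j+\Delta_j$ with $\|\Delta_j\|\le3\Lambda\delta\le1$.
 Therefore $\|g_{j+1}\|\le\Lambda(2+1)$ and
 \begin{equation*}
  |\E g_{j+1}-\E g_j|=|\E[f_{j+1}\Delta_j]|\le3\Lambda^2\delta=\frac{\eta}{3J},
 \end{equation*}
 which proves the claim.
 The expectation in~\eqref{eq:count} thus lies between $(1-\eta/3)^2\ge1-\eta$ and $(1+\eta/3)^2\le1+\eta$.
\end{IEEEproof}

Taking $e=\lceil\log n\rceil$ in Lemma~\ref{lem:inner} would cost a factor $(\log n)^{\Theta(kJ)}$ and give vanishing rate.
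To avoid this, we need codes with few agreements over an alphabet that does not grow with $n$.
We take them from the Garcia--Stichtenoth tower, passing to intermediate fields as in~\cite{Bal99} so that all values of $n$ are covered.

\begin{lem}
 \label{lem:code}
 Let $\ell=2^\kappa$ with $\kappa\ge3$, and let $\lambda$ be a power of two.
 There is a linear code over $\F_{\ell^2}$ of length $(\ell-1)\lambda$ and dimension $\lambda$ in which distinct codewords agree in at most $2\lambda$ positions.
 Any entry of its generator matrix can be computed in time polynomial in $\kappa$ and $\lambda$.
\end{lem}

\begin{IEEEproof}
 If $\lambda\le\ell$, use a Reed--Solomon code.
 Otherwise, choose $i\ge2$ with $\ell^{i-1}<\lambda\le\ell^i$, and let $E=\F_{\ell^2}(x_1,\dots,x_i)$ be the function field defined by
 \begin{equation*}
  x_{j+1}^\ell+x_{j+1}=\frac{x_j^\ell}{x_j^{\ell-1}+1}\qquad(1\le j<i).
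 \end{equation*}
 We use the following facts from~\cite{GS96}.
 The genus of $E$ is less than $\ell^i$.
 The pole of $x_1$ is totally ramified; let $P$ be the place above it.
 The places $x_1=\alpha$ with $\alpha\in\F_{\ell^2}\setminus\F_\ell$ split completely and give $(\ell-1)\ell^i$ rational places of $E$.
 The additive group $\F_\ell$ acts on $E$ by translating $x_i$.

 Let $H$ be a subgroup of $\F_\ell$ of order $\ell^i/\lambda$, let $E'$ be its fixed field, and let $P'$ be the place of $E'$ below $P$.
 By the Hurwitz formula, $E'$ has genus at most $\lambda$.
 The $H$-orbits of the split places give $(\ell-1)\lambda$ rational places of $E'$.
 By the Riemann--Roch theorem, $\mathcal L(2\lambda P')$ has dimension greater than $\lambda$, and each of its nonzero functions has at most $2\lambda$ zeros.
 Evaluating a subspace of dimension $\lambda$ at these places gives the code.

 A generator matrix of the evaluation code of $\mathcal L(2\ell^iP)$ on the split places can be computed in time polynomial in its length~\cite{SAKSD01}, which is less than $\lambda^3$.
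 This evaluation is injective, and $\mathcal L(2\lambda P')$ consists of the $H$-invariant functions in $\mathcal L(2\ell^iP)$.
 It therefore suffices to find, by linear algebra, the codewords that are constant on $H$-orbits, and to keep one position from each orbit.
\end{IEEEproof}

In ordinary concatenation, one code symbol determines a whole entry, so one collision can inflate a count by a factor as large as $q^{k-1}$.
We instead produce each entry in $L$ short pieces and read a new code symbol for each piece.
The position that is read depends on the \emph{entire} part of the row index used so far.
The number of such parts grows from one piece to the next, whereas the number of positions with a collision stays the same.

\begin{lem}
 \label{lem:lift}
 Let $\ell$ and $\lambda\ge\log n$ be as in Lemma~\ref{lem:code}, where $n\ge k$.
 Let $W$ be a $(k,\eta)$-uniform $w\times\ell^2$ array over $\{0,1\}^b$, where $1/\eta$ is an integer.
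 Let $1\le L\le1/(3\eta)$ be an integer, and set
 \begin{equation*}
  t_0\coloneqq k^22^{bk}\lambda/\eta,\qquad t\coloneqq t_0w^L.
 \end{equation*}
 If $t\le(\ell-1)\lambda$, then there is a $(k,3L\eta)$-uniform $t\times n$ array over $\{0,1\}^{bL}$.
 Each entry is obtained from $L$ code symbols and $L$ entries of $W$.
\end{lem}

\begin{IEEEproof}
 Index the columns of $W$ by $\F_{\ell^2}$.
 For $j\in[n]$, let $c_j$ be the codeword from Lemma~\ref{lem:code} whose message is the binary expansion of $j-1$.
 For $0\le i\le L$, let $R_i\coloneqq[t_0]\times[w]^i$.
 For $\rho\in R_i$, let $c_j(\rho)$ be the symbol of $c_j$ whose position is the lexicographic rank of $\rho$ in $R_i$.
 This is defined because $|R_i|\le t\le(\ell-1)\lambda$.

 We define arrays $U_i$ with rows indexed by $R_i$.
 All entries of $U_0$ are empty strings, and
 \begin{equation*}
  U_{i+1}\bigl((\rho,v),j\bigr)\coloneqq\bigl(U_i(\rho,j),\,W(v,c_j(\rho))\bigr)
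 \end{equation*}
 for $\rho\in R_i$ and $v\in[w]$.
 We show that $U_L$ has the required property.

 Fix $k$ distinct columns and a pattern.
 Call $\rho\in R_i$ \emph{matching} if its row in $U_i$ agrees with the first $i$ pieces of the pattern in these columns, and let $M_i$ be the number of matching elements of $R_i$.
 Call $\rho$ \emph{bad} if two of the $k$ symbols $c_j(\rho)$ coincide.
 Each $R_i$ contains at most $\binom k22\lambda\le k^2\lambda$ bad elements.

 Set $\mu\coloneqq w/2^{bk}$.
 Every pattern occurs in $W$, so $\mu\ge1$.
 A matching element that is not bad has $(1\pm\eta)\mu$ matching extensions, and a bad one has between $0$ and $w$.
 Hence
 \begin{equation*}
  |M_{i+1}-\mu M_i|\le\eta\mu M_i+k^2\lambda w.
 \end{equation*}
 For $\theta_i\coloneqq M_i/(t_0\mu^i)$, this gives
 \begin{equation*}
  |\theta_{i+1}-\theta_i|\le\eta\theta_i+\frac{k^2\lambda2^{bk}}{t_0\mu^i}\le\eta\theta_i+\eta.
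 \end{equation*}
 Since $\theta_0=1$ and $3L\eta\le1$, induction yields $\theta_i\le2$ and $|\theta_i-1|\le3i\eta$ for all $i\le L$.
 Finally, $t_0\mu^L=t/2^{bLk}$.
\end{IEEEproof}

It remains to choose the parameters.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:uniform}]
 Let $\lambda$ be the least power of two with $\lambda\ge\log n$.
 Let $C_1\ge2$ be an integer constant to be chosen below, and set
 \begin{gather*}
  L\coloneqq\lceil(m/\gamma)^{1/3}\rceil,\quad
  \eta\coloneqq\frac{\varepsilon}{3L},\quad
  \kappa\coloneqq C_1k(m+\gamma),\\
  N\coloneqq2k\kappa,\quad
  a\coloneqq\lceil m/L^2\rceil+\lceil\log N\rceil.
 \end{gather*}
 Take $W$ from Lemma~\ref{lem:inner} with $e=2\kappa$ and $J=L$.
 Define $t$ as in Lemma~\ref{lem:lift} with $b=aL$ and $\ell=2^\kappa$.
 Then
 \begin{equation*}
  \log\frac t\lambda\le kaL^2+3kaL+O\bigl(L^2\log(N^kaL/\eta)\bigr).
 \end{equation*}
 We have $km\le2^\gamma$, $\log(1/\varepsilon)\le k\gamma$, and $L\le m$.
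 It follows that, with implied constants independent of $C_1$,
 \begin{align*}
  a&=m/L^2+O(\gamma\log C_1),\\
  \log(N^kaL/\eta)&=O(k\gamma\log C_1).
 \end{align*}
 Moreover, $m/L\le m^{2/3}\gamma^{1/3}$ and $L^2\gamma=O(m^{2/3}\gamma^{1/3}+\gamma)$.
 Thus, for an absolute constant $C_2$,
 \begin{equation}
  \label{eq:size}
  \log\frac t\lambda\le km+C_2(\log C_1)\,k\bigl(m^{2/3}\gamma^{1/3}+\gamma\bigr).
 \end{equation}
 The right-hand side is at most $(1+2C_2\log C_1)k(m+\gamma)$.
 Choose $C_1$ so large that this is at most $\kappa-1$.
 Then $t\le(\ell-1)\lambda$, and Lemma~\ref{lem:lift} gives a $(k,\varepsilon)$-uniform array whose entries have $aL^2\ge m$ bits.
 Truncate them to $m$ bits.
 The bound on $t$ follows from~\eqref{eq:size} and $\lambda\le2\log n$.
 The time per entry follows from Lemmas~\ref{lem:inner}--\ref{lem:lift}.

 If $k$, $m$, and $\varepsilon$ are fixed, then so are $\ell$, $L$, and $W$, and the code has length $O(t)$.
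 Its generator matrix takes time polynomial in $\log n$.
 Each $c_j$ with $j>1$ is the sum of an earlier codeword and one row of that matrix.
 Hence each column takes time $O(t)$.
\end{IEEEproof}

\section{Derandomization without loss in rate}
\label{sec:linear}
We now fix the parameters and aim for the exact rate given by the probabilistic method.
The argument is not specific to inclusiveness, so we state it for general constraints.

Fix an alphabet $\Sigma=\{0,\dots,M-1\}$ with $M\ge2$ and an integer $k\ge2$.
The \emph{type} of an ordered $s$-tuple of columns in $\Sigma^t$ records how many rows show each pattern in $\Sigma^s$.
A \emph{constraint of strength $k$} is an algorithm that, given the type of an $s$-tuple with $2\le s\le k$, decides in time polynomial in $t$ whether the tuple is \emph{forbidden}.
An array is \emph{admissible} if no tuple of its columns with distinct indices is forbidden.

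Let $\pi_s$ be the probability that $s$ independent uniform columns form a forbidden tuple.
Drawing $2n$ columns and deleting one from each forbidden tuple shows that an admissible $t\times n$ array exists if $\sum_s\pi_sn^{s-1}\le2^{-k}$.
The following theorem asks for a slightly stronger inequality, which changes the rate by only $o(1)$.

\begin{thm}[using Theorem~\ref{thm:tensor}]
 \label{thm:linear}
 Fix $\Sigma$ and a constraint of strength $k$.
 There is a deterministic algorithm that, for all sufficiently large $t$ and all $n\le M^t$ satisfying
 \begin{equation}
  \label{eq:condition}
  \sum_{s=2}^k\pi_sn^{s-1}\le2^{-t/(\log t)^{1/3}},
 \end{equation}
 constructs an admissible $t\times n$ array in time $O(tn)+2^{O(t/\sqrt{\log t})}$.
 Any single column of this array can be computed in time $2^{O(t/\sqrt{\log t})}$.
\end{thm}

At any fixed positive rate, these running times are $O(tn)$ and $n^{o(1)}$.

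The proof uses two external results.
A \emph{Boolean tensor network} is a multigraph with a Boolean function at each vertex, whose arguments are bits placed on the incident edges.
Its \emph{contraction} is the number of assignments of bits to the edges that satisfy every vertex.

\begin{thm}[{OpenAI, as stated in \cite[Th.~2.1]{YZ26}}]
 \label{thm:tensor}
 Consider a bipartite Boolean tensor network with $O(t)$ edges, polynomially many vertices, and maximum degree at most $\lceil t^{9/10}\rceil$.
 Suppose that it has a description of polynomial length from which the vertex functions can be evaluated in deterministic polynomial time.
 For $P=O(t)$, its contraction modulo $2^P$ can be computed deterministically in time $2^{O(t/\sqrt{\log t})}$.
\end{thm}

Taking $P$ larger than the number of edges gives the contraction exactly.
This theorem is recent and very strong; in particular, it contradicts the exponential time hypothesis.
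We use it as a black box and have not verified its proof.
Only this section depends on it.

\begin{lem}[{\cite[Lem.~2.2]{YZ26}}]
 \label{lem:mult}
 Two polynomials over $\F_2$ of degree less than $u$ can be multiplied by a deterministic computation network with $O(u)$ binary edges and maximum degree $O(u^{3/4})$.
 The network can be constructed, and its vertex functions evaluated, in polynomial time.
\end{lem}

Yuan and Zhu~\cite{YZ26} use these tools to compute conditional expectations for random linear codes, and we follow them in that step.
Our columns are only $k$-wise independent, and exponentially many forbidden tuples may remain once the random bits are fixed.
We must therefore also carry out the deletion step, at an amortized cost of $O(t)$ per column.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
 \emph{Random columns.}
 Choose $\nu$ with $2n\le2^\nu<4n$.
 Set $\beta\coloneqq\lceil\sqrt t\,\rceil$ and $g\coloneqq\lceil\beta\log M\rceil$.
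 Let $\K$ be the smallest of the fields $\F_2[X]/(X^{2\cdot3^i}+X^{3^i}+1)$ whose degree is at least $\max\{g\beta,\nu\}$.
 This degree is $O(t)$.
 We regard $\{0,1\}^\nu$ as a subset of $\K$ by padding with zeros.

 Define $\psi\colon\K\to\Sigma^t$ as follows.
 Cut the first $g\beta$ bits into $\beta$ integers of $g$ bits, reduce each modulo $M^\beta$, write each residue as $\beta$ digits in base $M$, and keep the first $t$ digits.
 Each residue has at most two preimages.
 Hence, on a uniform input, $\psi$ takes each value with probability at most $2^\beta M^{-t}$.

 Let $F$ be a uniformly random polynomial of degree less than $k$ over $\K$.
 Assign the column $\psi(F(u))$ to each $u\in\{0,1\}^\nu$.
 Any $k$ of these columns are independent.
 Let $\Phi$ be the number of tuples $(u_1,\dots,u_s)$ of distinct indices, with $2\le s\le k$, whose columns are forbidden.
 By~\eqref{eq:condition},
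 \begin{equation*}
  \E[\Phi]\le\sum_{s=2}^k2^{(\nu+\beta)s}\pi_s\le\theta\,2^\nu,
 \end{equation*}
 where $\theta\coloneqq2^{k(\beta+2)-t/(\log t)^{1/3}}$.

 \emph{Counting.}
 Suppose that some bits of $F$ and of $u_1$ are prescribed.
 We claim that the choices of $(F,u_1,\dots,u_s)$ that respect these bits and give a forbidden tuple of distinct indices can be counted in time $\tau=2^{O(t/\sqrt{\log t})}$.

 For each $s$, we check a choice by the following computation.
 Horner's rule evaluates all $F(u_j)$ with a constant number of operations in $\K$.
 Each multiplication uses Lemma~\ref{lem:mult} and then $O(t)$ XOR gates for the reduction modulo the trinomial.
 The map $\psi$ uses $O(\sqrt t)$ vertices of degree $O(\sqrt t)$.
 For each pattern in $\Sigma^s$, we compute $t$ indicator bits and add them along a binary tree, using $\sum_{i\le\lceil\log t\rceil}O(i)\lceil t/2^i\rceil=O(t)$ edges.
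 One vertex of degree $O(\log t)$ tests whether the resulting type is forbidden.
 Finally, $O(t)$ gates test that the indices are distinct.

 Let each vertex accept exactly when its outputs are correct or its test succeeds.
 Use vertices of degree one for free inputs, prescribed inputs, and unused outputs, and copy bits along trees of equality vertices.
 Each input that passes the tests then extends to exactly one satisfying assignment, and no other input extends to any.
 Subdividing every edge by an equality vertex makes the network bipartite.
 It has $O(t)$ edges and maximum degree $O(t^{3/4})$, so the claim follows from Theorem~\ref{thm:tensor}.

 Fix the $O(t)$ bits of $F$ one at a time, always choosing the value with the smaller count.
 The conditional expectation of $\Phi$ never increases.
 In time $O(t\tau)$, we thus obtain $F$ with $\Phi\le\theta2^\nu$.
 For large $t$, we have $\theta t\tau\le1$ and $\theta\le\frac12$.

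 \emph{Deletion.}
 For a binary string $v$ of length $|v|\le\nu$, let $\Phi(v)$ count the forbidden tuples in which $u_1$ begins with $v$, and set
 \begin{equation*}
  b(v)\coloneqq2^{\nu-|v|}-\Phi(v),\qquad b^+(v)\coloneqq\max\{b(v),0\}.
 \end{equation*}
 Then $b(v)=b(v0)+b(v1)$ for $|v|<\nu$, and $b$ is at least $n$ at the empty string.
 Give the empty string the quota $n$, and define further quotas by
 \begin{equation*}
  n(v0)\coloneqq\min\{n(v),b^+(v0)\},\quad n(v1)\coloneqq n(v)-n(v0).
 \end{equation*}
 By induction, $0\le n(v)\le b^+(v)$.
 Indeed, this is immediate for $v0$, and if $n(v1)>0$, then
 \begin{equation*}
  n(v1)=n(v)-b^+(v0)\le b(v)-b(v0)=b(v1).
 \end{equation*}
 For $u\in\{0,1\}^\nu$, we have $b(u)=1-\Phi(u)$.
 Hence exactly $n$ indices $u$ have quota $1$, and none of them is the first index of a forbidden tuple.
 Their columns, in lexicographic order, form an admissible array.
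 The $j$th of these indices is found by following the quotas from the empty string, which takes $O(\nu)$ counts.
 This proves the claim about single columns.

 \emph{Output.}
 First compute and store $\Phi(v)$ for the children of all strings with $\Phi>0$, starting from the empty string.
 This takes at most $2\nu\theta2^\nu+1$ counts and hence time $O(2^\nu+\tau)$.
 All other values $\Phi(v)$ are zero.

 Now traverse all strings in depth-first order, updating the quotas in time $O(t)$ per string.
 As a function of the bits of $u$, the value $F(u)$ is a multilinear polynomial of degree less than $k$ with coefficients in $\K$.
 We compute this polynomial once and maintain its restriction to the current prefix.
 When $i$ bits remain free, it has at most $(i+1)^k$ terms, and substituting the next bit needs only additions in $\K$.
 The total cost is
 \begin{equation*}
  \sum_{i=0}^{\nu}2^{\nu-i}(i+1)^{O(1)}\cdot O(t)=O(t2^\nu)=O(tn).
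 \end{equation*}
 At each index of quota $1$, we apply $\psi$ in time $O(t)$ by using a precomputed table of size $2^{O(\sqrt t)}$, and we output the column.
\end{IEEEproof}

We now return to inclusively disjunct matrices.
Let $\KL(\cdot\|\cdot)$ denote the binary relative entropy in bits.

\begin{cor}[using Theorem~\ref{thm:tensor}]
 \label{cor:linear}
 Fix $d,h,r\ge1$ and a rational $p\in(0,1)$.
 Set $q_1\coloneqq p^r(1-p)^d$ and $q_2\coloneqq p^r(1-(1-p)^h)$.
 Let $\eta$, $\zeta$, and $R>0$ be fixed rationals with $q_2<\eta<\zeta<q_1$ and
 \begin{equation*}
  R<\min\left\{\frac{\KL(\zeta\|q_1)}{d+r-1},\frac{\KL(\eta\|q_2)}{h+r-1}\right\}.
 \end{equation*}
 For all sufficiently large $t$, a $t\times n$ $(d,h,r;\lceil(\zeta-\eta)t\rceil]$-inclusively disjunct matrix with $n=2^{\lceil Rt\rceil}$ can be constructed deterministically in time $O(tn)$.
 In particular, for all fixed $d,r\ge1$ and $h\ge0$, the bound~\eqref{eq:MF} is attained in time $O(tn)$ with the constants of~\cite{MF26}.
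\end{cor}

\begin{IEEEproof}
 Let $M$ be the denominator of $p$, and read $pM$ of the symbols of $\Sigma$ as $1$ and the others as $0$.
 In a tuple of columns, let $B$ index the first $r$ and $A$ the rest.
 Forbid the $(d+r)$-tuples with $Z_T(A,B)<\zeta t$ and the $(h+r)$-tuples with $Y_T(A,B)>\eta t$.
 By the Chernoff bound, these events have probability at most $2^{-t\KL(\zeta\|q_1)}$ and $2^{-t\KL(\eta\|q_2)}$, respectively.
 The sum in~\eqref{eq:condition} is therefore $2^{-\Omega(t)}$.
 Also, $q_1\le\frac14$ gives $R<\log\frac43$, so $n\le M^t$.
 Theorem~\ref{thm:linear} gives the first claim with $z=\lceil\zeta t\rceil$ and $y=\lfloor\eta t\rfloor$.

 For the second claim, it suffices to treat $d=h=D$.
 The constants of~\cite{MF26} are
 \begin{equation*}
  c_0=p_0^r(2^\varepsilon-1-\delta),\qquad
  c=\frac{\delta^2p_0^r(1-2^{\varepsilon-1})}{(2+\delta)r\ln2},
 \end{equation*}
 where $0<\varepsilon<1$, $0<\delta<2^\varepsilon-1$, and $p_0=\frac12(1-\varepsilon)\ln2$.
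 As in that paper, take $p=1-2^{-(1-\varepsilon)/D}$, $\zeta=(1-\delta)q_1$, and $\eta=(1+\delta)q_2$.
 Since $p>p_0/D$, we have $\zeta-\eta=p^r(2^\varepsilon-1-\delta)>c_0/D^r$.
 Both relative entropies are at least $\delta^2q_2/((2+\delta)\ln2)$, and $D+r-1\le rD$.
 Hence the minimum in the statement exceeds $c/D^{r+1}$.
 These strict inequalities persist when $p$, $\zeta$, and $\eta$ are replaced by sufficiently close rationals.
\end{IEEEproof}

Theorem~\ref{thm:linear} applies in the same way to other arrays of fixed strength over a fixed alphabet.
Forbidding the $k$-tuples that miss some pattern gives covering arrays at the rate of~\cite{GSS96}.
For $M\ge k$, forbidding the $k$-tuples that have no row of distinct symbols gives perfect hash families at the rate of~\cite{FK84}.
In both cases, the leading constant of the probabilistic bound is attained in linear time.

\section{Concluding remarks}
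\label{sec:conclusion}
We gave two constructions of inclusively disjunct matrices that run in linear time for all fixed $d$, $h$, and $r$.
The first is strongly explicit and loses a factor $D^{o(1)}$ in rate.
The second attains the probabilistic rate but rests on Theorem~\ref{thm:tensor}.
Both results are asymptotic, and we have not tried to make their constants practical.

We do not know whether $O(D^{r+1}\log n)$ rows can be achieved by a strongly explicit construction, or in linear time for every $r$ without Theorem~\ref{thm:tensor}.
Theorem~\ref{thm:uniform} is near-optimal only when the alphabet is large compared with $k$, and it would be interesting to find explicit binary $(k,\varepsilon)$-uniform arrays with $2^{k+o(k)}\log n$ rows.
Finally, our results do not narrow the factor of $\log D$ between the known lower and upper bounds on the optimal rate.

\end{document}
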